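# On the generic twice differentiability of the value function under convex control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nonlinear optimal control problem with a closed convex control set, coercivity and isolatedness are known to yield a Lipschitz optimal feedback and a local value function with Lipschitz gradient. This value function may be nowhere $C^2$. We show that such behavior is exceptional, whatever the control set. Let $n$ be the state dimension and fix $d\ge 16n$. Under the same assumptions, for almost every small canonical perturbation of the dynamics and the cost by polynomials in time of degree at most $d$, the state gradient of the local value function and the closed-loop flow are of class $C^{1,\alpha}$, with $\alpha=1/(120n)$. The feedback itself may remain nowhere $C^1$, and the exponent cannot exceed $1/(n+1)$. For a class of control-affine problems it suffices to perturb the cost. The method also shows that almost every polynomial forcing of sufficiently high degree makes the flow of a bounded Lipschitz vector field continuously differentiable.

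**Key Words:** optimal control, value function, optimal feedback control, generic regularity, velocity averaging

**MSC 2020:** 49N60, 49K40, 49N35, 34A12

# 1 Introduction

This paper concerns optimal control of a nonlinear ODE on a fixed time interval, with control values in an arbitrary closed convex set $U\subset\mathbb R^m$. Dontchev, Krastanov and Veliov [6] proved that a Lipschitz optimal feedback exists around a solution which satisfies a coercivity condition and whose control is an isolated solution of the variational inequality in the minimum principle. They deduced that the local value function has a Lipschitz gradient in the state. One cannot expect a smoother feedback, since it typically has a kink where a constraint becomes active. We ask whether the value function has to inherit this lack of smoothness.

The known results on further differentiability require structure of the constraints. Maurer and Pesch [14] and Malanowski and Maurer [13] obtain differentiable dependence of solutions on parameters for finitely many smooth inequalities, under strict complementarity and with finitely many nontangential junctions. Malanowski [12] obtains Bouligand differentiability under the usual stability conditions. The local $C^2$ theorem of Cannarsa, Frankowska and Scarinci [2] assumes second derivatives of the optimized Hamiltonian. A general convex set has no such structure. Its metric projection need not be directionally differentiable [15], and the derivative of the projection can be discontinuous everywhere outside the set. There are then no switching surfaces to which the trajectories could be made transversal.

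Our first result is about ODEs with a Lipschitz right-hand side. We prove that, after almost every polynomial perturbation of a degree determined by the dimension, the flow has a Hölder continuous derivative at *every* initial point. The closest earlier work is on regularization by noise. Catellier and Gubinelli [3] and Galeati and Gubinelli [7] regularize much rougher vector fields by irregular paths. Gerencsér [8] allows fractional Brownian paths of any noninteger smoothness $H>1$, with a gain of regularity $1/(2H)$ that vanishes as $H\to\infty$. These results rely on irregularity or local nondeterminism of the perturbation. A polynomial has neither property, and to our knowledge the effect has not been established for smooth or finite-dimensional perturbations.

Our second result answers the question above. Under the assumptions of [6], with no further condition on $U$, the local value function is $C^{2,\alpha}$ in the state for almost every small polynomial canonical perturbation of sufficiently high degree. This holds throughout a tube that does not depend on the perturbation. Our exponent $\alpha$ has order $1/n$, and an example shows that this order is optimal.

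Finally we drop coercivity and consider globally optimal controls for a class of control-affine problems with compact $U$ and a cost strongly convex in the control. For almost every polynomial tilt of the cost, the value function is locally $C^{2,\alpha}$ on an open set of full measure. Without the tilt, its nondifferentiability points can be dense. Bressan, Mazzola and Nguyen [1] obtained a generic structure theorem of this kind for $U=\mathbb R^m$, with finer information on conjugate points.

The main tool is the Fourier argument behind the velocity averaging lemma of Golse, Lions, Perthame and Sentis [9]. It gives cancellation along most short segments in state space. To pass from most segments to all trajectories, we use Hermite interpolation to move a trajectory almost independently at several times. Interpolating perturbations are used for prevalence results in dynamics by Kaloshin and Hunt [11]. The use of nets and the Borel–Cantelli lemma is familiar from Davie [4].

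Section 2 introduces the problem and its field of extremals. Section 3 contains the averaging and interpolation lemmas, and Section 4 the theorem on flows. Section 5 gives the main theorem and the examples, and Section 6 treats the global problem.

# 2 The optimal control problem and its perturbations

Consider the problem

$$\min\Big\{g(x(T))+\int_0^T h(t,x(t),u(t))\,dt\Big\} \tag{1}$$

subject to

$$\dot x=f(t,x,u),\quad x(0)=x_0,\quad u\in\mathcal U:=\{u\in L^\infty: u(t)\in U\text{ a.e.}\}, \tag{2}$$

where $x(t)\in\mathbb R^n$ and $U\subset\mathbb R^m$ is nonempty, closed and convex. The standing smoothness assumptions are those of [6]. The function $g$ has a locally Lipschitz second derivative. The functions $f,h$ are twice differentiable in $(x,u)$, and they and these derivatives are locally Lipschitz in $(t,x,u)$.

We write $\mathbb B_r(x)$ for a closed ball and $\operatorname{meas}$ for Lebesgue measure. Gradients are columns. The space of $\mathbb R^k$-valued polynomials in $t$ of degree at most $d$ is denoted by $\mathcal P_d^k$ and carries the supremum norm over the time interval. "Almost every polynomial" refers to Lebesgue measure on the space in question. A map is of class $C^{1,\alpha}$ if its derivative is Hölder continuous with exponent $\alpha$. The letter $C$ denotes constants that may change from line to line.

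Put $H=h+\lambda^\top f$. Let $(\bar x,\bar u)$ be locally optimal with respect to the $L^\infty$ distance between controls, and let $\bar\lambda$ be its adjoint function. A bar over a function means evaluation along $(\bar x,\bar u,\bar\lambda)$. The normal cone to $U$ is $N_U$. We use the two conditions of [6].

– **Coercivity:** for some $\rho>0$,

$$y(T)^\top\bar g_{xx}y(T)+\int_0^T\big(y^\top\bar H_{xx}y+2y^\top\bar H_{xu}v+v^\top\bar H_{uu}v\big)dt\ \ge\ \rho\|v\|_2^2 \tag{3}$$

whenever $v\in L^2$, $v(t)\in U-U$ a.e., $\dot y=\bar f_xy+\bar f_uv$ and $y(0)=0$.

– **Isolatedness:** with $\bar u$ represented as in [6, Lemma 4.1], some neighborhood of the graph of $\bar u$ contains no other solutions $(t,u)$ of $H_u(t,\bar x(t),u,\bar\lambda(t))+N_U(u)\ni0$.

By [6, Lemma 4.1 and Theorem 4.4], these conditions imply that $\bar u$ is Lipschitz and that, for every $t$,

$$\bar H_u(t)+N_U(\bar u(t))\ni0,\qquad v^\top\bar H_{uu}(t)v\ge\rho|v|^2\quad\text{for all }v\in U-U. \tag{4}$$

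This is all we need from [6]. Some of our statements also use the following structure.

– **Separability:** $f=f_0(t,x)+F(t,x)u$ and $h=h_0(t,x)+h_1(t,x)^\top u+h_2(t,u)$, where $F$ and $h_1$ have locally Lipschitz first derivatives in $(t,x)$. In this case we set $\sigma(t,x,\lambda)=F(t,x)^\top\lambda+h_1(t,x)$.

A *canonical perturbation* is a triple $\pi=(a,b,c)$ of functions of time with values in $\mathbb R^n\times\mathbb R^n\times\mathbb R^m$. For an initial pair $(\tau,\xi)$ it defines the cost

$$J^\pi(\tau,\xi;u)=g(x(T))+\int_\tau^T\big(h(t,x,u)+b(t)^\top x+c(t)^\top u\big)dt,$$

where $\dot x=f(t,x,u)+a(t)$ and $x(\tau)=\xi$. We call $\pi=(0,0,c)$ a *tilt*. For small $\gamma,\varepsilon>0$, the local value function is

$$V^\pi(\tau,\xi)=\inf\{J^\pi(\tau,\xi;u):u\in\mathcal U,\ \|u-\bar u\|_\infty\le\gamma\}, \tag{5}$$

considered on the tube $\Gamma=\{(\tau,\xi):\tau\in[0,T],\ |\xi-\bar x(\tau)|<\varepsilon\}$.

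The next proposition is a version of the Lipschitz theory of [5, 6, 10], in which the solutions are parametrized by their endpoints. We prove it in order to have constants independent of $\pi$.

**Proposition 2.1.** *Assume coercivity and isolatedness. There exist $\gamma,\varepsilon,\kappa>0$, a closed ball $\mathcal B$ centered at $\bar x(T)$, and a bounded Lipschitz function $\upsilon$, such that the following holds for every polynomial $\pi$ with $\|\pi\|_\infty\le\varepsilon$.*

*(i) For $z\in\mathcal B$ the system*

$$\begin{aligned}&\dot x=f(t,x,u)+a(t),\qquad \dot\lambda=-H_x(t,x,u,\lambda)-b(t),\\&u=\upsilon(t,x,\lambda,c(t)),\qquad x(T)=z,\quad\lambda(T)=g_x(z)\end{aligned} \tag{6}$$

*has a solution $(x,u,\lambda)(t,z)$ on $[0,T]$. It is Lipschitz in $(t,z)$ and stays in a compact set independent of $\pi$. For $\tau<T$ and $\xi=x(\tau,z)$, the control $u(\cdot,z)$ is the unique minimizer in (5) on $[\tau,T]$.*

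*(ii) One has $|z-z'|\le\kappa|x(\tau,z)-x(\tau,z')|$ for all $\tau$ and all $z,z'\in\mathcal B$. For $(\tau,\xi)\in\Gamma$ the equation $x(\tau,z)=\xi$ has a solution $z=Z(\tau,\xi)\in\operatorname{int}\mathcal B$, and $Z$ is Lipschitz.*

*(iii) $V^\pi_\xi(\tau,\xi)=\lambda(\tau,Z(\tau,\xi))$ on $\Gamma$.*

*(iv) Under separability, $u=\varphi(t,\sigma(t,x,\lambda)+c(t))$ along these solutions, where $\varphi$ is bounded, Lipschitz and independent of $\pi$.*

*Proof.* Suppose that $\|u-\bar u\|_\infty$, $|\xi-\bar x(\tau)|$ and $\|\pi\|_\infty$ are at most $\gamma$. For small $\gamma$, the corresponding state $x$ and adjoint $\lambda$ exist on $[\tau,T]$ and are within $C\gamma$ of $\bar x,\bar\lambda$. The functional $J^\pi(\tau,\cdot\,;\cdot)$ is $C^2$ there, and its derivative in a direction $(\zeta,v)\in\mathbb R^n\times L^\infty$ is

$$\lambda(\tau)^\top\zeta+\int_\tau^T(H_u+c)^\top v\,dt. \tag{7}$$

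Its second derivative is the form in (3), taken over $[\tau,T]$ with $y(\tau)=\zeta$ and with all matrices evaluated along $(x,u,\lambda)$. These matrices differ from the reference ones by $O(\gamma)$. Extending $v$ by zero in (3) and using Young's inequality for the terms containing $\zeta$, we obtain for small $\gamma$

$$D^2J^\pi[(\zeta,v),(\zeta,v)]\ge\tfrac\rho2\|v\|_2^2-C|\zeta|^2\quad\text{if }v(t)\in U-U. \tag{8}$$

Hence a control admissible in (5) which is stationary, meaning $H_u+c+N_U(u)\ni0$ a.e., is the unique minimizer. If $u,u'$ are such controls for $\xi,\xi'$, then (7) and (8) give

$$\tfrac\rho2\|u'-u\|_2^2-C|\xi'-\xi|^2\le(\lambda'(\tau)-\lambda(\tau))^\top(\xi'-\xi)\le C\big(|\xi'-\xi|+\|u'-u\|_2\big)|\xi'-\xi|.$$

Thus $\|u'-u\|_2\le C|\xi'-\xi|$, and therefore

$$|x'(T)-x(T)|\le\kappa|\xi'-\xi|. \tag{9}$$

Decrease $\gamma$ so that the inequality in (4) holds with $\rho/2$ whenever $x,u,\lambda$ are within $\gamma$ of their reference values. For $|x-\bar x(t)|,|\lambda-\bar\lambda(t)|,|c|\le\gamma_1\le\gamma$, let $\upsilon(t,x,\lambda,c)$ be the unique minimizer of $H(t,x,u,\lambda)+c^\top u$ on $U\cap\mathbb B_\gamma(\bar u(t))$. Adding the variational inequalities for $\upsilon$ and $\bar u(t)$ gives $|\upsilon-\bar u(t)|\le C\gamma_1$. Choose $\gamma_1$ so that this is at most $\gamma/2$. The ball constraint is then inactive, and $H_u+c+N_U(\upsilon)\ni0$.

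The same addition gives a Lipschitz estimate for $\upsilon$ at two arguments whose times satisfy $|\bar u(t)-\bar u(t')|\le\gamma/2$. For all other pairs, $|t-t'|$ is bounded away from zero. So $\upsilon$ is Lipschitz, and we extend it to a bounded Lipschitz function on the whole space.

If $\mathcal B=\mathbb B_{\gamma_2}(\bar x(T))$ and $\|\pi\|_\infty\le\gamma_2$ with $\gamma_2$ small, Gronwall's inequality keeps the solutions of (6) in the original domain of $\upsilon$. Their controls are stationary. This proves (i) and, by (9), the inequality in (ii). By that inequality and invariance of domain, $x(\tau,\operatorname{int}\mathcal B)$ contains the open ball of radius $\gamma_2/\kappa$ around $x(\tau,\bar x(T))$. The center is within $C\|\pi\|_\infty$ of $\bar x(\tau)$, so (ii) follows for small $\varepsilon$.

Let $W(z)=J^\pi(\tau,x(\tau,z);u(\cdot,z))$. Taylor's formula, (7) and stationarity give

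$$W(z')-W(z)\ge\lambda(\tau,z)^\top\big(x(\tau,z')-x(\tau,z)\big)-C|z'-z|^2.$$

Interchanging $z$ and $z'$, we find

$$W(z')-W(z)=\lambda(\tau,z)^\top\big(x(\tau,z')-x(\tau,z)\big)+O(|z'-z|^2), \tag{10}$$

which proves (iii).

Under separability, the minimization defining $\upsilon$ depends on $(x,\lambda,c)$ only through $\sigma+c$. If $\gamma_2$ was chosen small enough, (iv) holds with $\varphi(t,w)=\upsilon(t,\bar x(t),\bar\lambda(t),w-\bar\sigma(t))$. □

By (ii), the formula $u^\pi(t,x(t,z))=u(t,z)$ defines a Lipschitz optimal feedback on a set containing $\Gamma$. Its closed-loop flow is

$$\hat x^\pi(t;\tau,\xi)=x(t,Z(\tau,\xi)),\qquad(\tau,\xi)\in\Gamma,\quad t\in[\tau,T]. \tag{11}$$

# 3 Preliminaries

In this section and the next we study an abstract system

$$\dot y=G(t,y,\varphi(t,w)),\qquad w=\sigma(t,y)+c(t), \tag{12}$$

with $y\in\mathbb R^N$, $w\in\mathbb R^k$ and a polynomial $c$. After rescaling time, $t\in[0,1]$. We assume:

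– $\varphi$ is a bounded Lipschitz vector-valued function;

– $\sigma$ is continuously differentiable, and $\sigma_t,\sigma_y$ are bounded and Lipschitz;

– $G(t,y,u)$ is differentiable in $(y,u)$, and $G,G_y,G_u$ are bounded and Lipschitz.

We set $\varphi(t,\cdot)=\varphi(1,\cdot)$ for $t>1$. Along a solution, $\dot w=\sigma_t+\sigma_y\dot y+\dot c$. Consequently $\dot y$ and $\dot w$ are bounded and Lipschitz in $t$, uniformly over all solutions and over $c$ in a bounded subset of $\mathcal P_d^k$. Moreover, $(y,w,\dot w)(t)$ is a uniformly Lipschitz function of $y(t_0)$, for any $t_0$.

For $p\in\mathbb R^k$ and $\ell\in(0,1]$ define

$$\Delta_p\varphi(t,w)=\varphi(t,w+p)-2\varphi(t,w)+\varphi(t,w-p),$$

$$\Theta_{\ell,p}(t,w,v)=\frac1\ell\int_0^\ell\Delta_p\varphi(t+s,w+sv)\,ds.$$

Then $|\Theta_{\ell,p}|\le C|p|$, and $\Theta$ is Lipschitz in $(p,w,v)$ uniformly in $\ell$. The first lemma improves this bound in mean square. Its proof is the velocity averaging argument of [9].

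**Lemma 3.1.** *Let $\Lambda\ge1$, $0<\ell\le r\le1$ and $|p|\le\Lambda r$. Let $I\subset[0,1]$ be an interval of length $r$, let $B\subset\mathbb R^k$ be a ball of radius $\Lambda r$, and let $B'\subset\mathbb B_\Lambda(0)\subset\mathbb R^k$ be a ball of radius at least $r$. Then*

$$\frac1{\operatorname{meas}(B\times B')}\int_{I\times B\times B'}|\Theta_{\ell,p}|^2\,dt\,dw\,dv\le C\frac{|p|^3}{\ell},$$

*where $C$ depends only on $\Lambda$, the dimensions and the Lipschitz constant of $\varphi$.*

*Proof.* Let $w_0$ be the center of $B$. Choose $\chi$ equal to $1$ on $\mathbb B_{3\Lambda r}(w_0)$ and to $0$ outside $\mathbb B_{4\Lambda r}(w_0)$, with Lipschitz constant $1/(\Lambda r)$. Put

$$\psi(t,w)=\mathbf 1_{I+[0,r]}(t)\,\chi(w)\big(\varphi(t,w)-\varphi(t,w_0)\big).$$

Then $\|D_w\psi\|_{L^2}^2\le Cr^{k+1}$. Let $\tilde\Theta$ be defined as $\Theta_{\ell,p}$ with $\psi$ in place of $\varphi$. The two functions agree on $I\times B\times B'$.

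In the Fourier variables $(\omega,\zeta)$ dual to $(t,w)$, the map $\psi\mapsto\tilde\Theta(\cdot,\cdot,v)$ has the multiplier

$$-4\sin^2(p^\top\zeta/2)\ \mu\big(\ell(\omega+v^\top\zeta)\big),\qquad\mu(s)=\frac{e^{is}-1}{is}.$$

Since $\mu\in L^2(\mathbb R)$, integration along lines parallel to $\zeta\ne0$ gives

$$\frac1{\operatorname{meas}(B')}\int_{B'}\big|\mu(\ell(\omega+v^\top\zeta))\big|^2dv\le\frac C{r\ell|\zeta|}.$$

Using $\sin^4s\le|s|^3$ and Plancherel's theorem, we obtain

$$\frac1{\operatorname{meas}(B')}\int_{B'}\|\tilde\Theta(\cdot,\cdot,v)\|_{L^2}^2\,dv\le\frac{C|p|^3}{r\ell}\|D_w\psi\|_{L^2}^2\le\frac{C|p|^3r^k}{\ell}.$$

Division by $\operatorname{meas}(B)$ finishes the proof. □

The second lemma says that a random polynomial moves the pairs $(w,\dot w)$ at several nearby times almost independently. Fix integers $K,M\ge2$, and let $\mathcal Q$ be the unit ball of $\mathcal P_{2K-1}^k$. Given an interval $I=[t_0,t_0+\theta]\subset[0,1]$ and $r>0$, put

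$$\hat q(t)=r\,q\big((t-t_0)/\theta\big).$$

Given also $c$ and $z$, let $(y_q,w_q)$ solve (12) with $c+\hat q$ in place of $c$ and with $y_q(t_0)=z$.

**Lemma 3.2.** *There are constants $\theta_0>0$ and $C_0,C\ge1$, independent of $I,r,c,z$, such that the following holds if $\theta\le\theta_0$. For $q\in\mathcal Q$ and $t\in I$, one has $|y_q(t)-y_0(t)|\le C_0r$ and*

$$(w_q(t),\dot w_q(t))\in\mathcal D(t):=\mathbb B_{C_0r}(w_0(t))\times\mathbb B_{C_0r/\theta}(\dot w_0(t)).$$

*If $t_1,\dots,t_K\in I$ have mutual distances at least $\theta/M$, and $S_1,\dots,S_K\subset\mathbb R^{2k}$ are Borel sets, then*

$$\operatorname{meas}\{q\in\mathcal Q:(w_q,\dot w_q)(t_i)\in S_i\text{ for all }i\}\le C\prod_{i=1}^K\frac{\operatorname{meas}(S_i\cap\mathcal D(t_i))}{\operatorname{meas}(\mathcal D(t_i))}. \tag{13}$$

*Proof.* For $q,\tilde q\in\mathcal Q$, Gronwall's inequality gives on $I$

$$|y_q-y_{\tilde q}|\le Cr\theta\|q-\tilde q\|,\qquad|\dot y_q-\dot y_{\tilde q}|\le Cr\|q-\tilde q\|.$$

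With $s=(t-t_0)/\theta$ it follows that

$$\Psi_t(q):=\Big(\frac{w_q(t)-w_0(t)}r,\ \frac{\theta(\dot w_q(t)-\dot w_0(t))}r\Big)=(q(s),q'(s))+\mathcal R_t(q),$$

where $\mathcal R_t(0)=0$ and $\mathcal R_t$ has Lipschitz constant at most $C\theta$. This proves the first assertions.

The Hermite map $q\mapsto(q(s_i),q'(s_i))_{i\le K}$ is an isomorphism of $\mathcal P_{2K-1}^k$ onto $\mathbb R^{2Kk}$. By compactness, its inverse is bounded uniformly over nodes in $[0,1]$ with mutual distances at least $1/M$. For small $\theta_0$, the map $(\Psi_{t_1},\dots,\Psi_{t_K})$ therefore has a uniformly Lipschitz inverse on its image. This inverse increases Lebesgue measure by at most a constant factor. Since the rescaling in $\Psi_t$ takes $\mathcal D(t)$ to $\mathbb B_{C_0}(0)\times\mathbb B_{C_0}(0)$, we get (13). □

# 4 Differentiability of the flow

Let $y(t;\tau,z)$ be the solution of (12) with $y(\tau)=z$.

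**Theorem 4.1.** *Let the assumptions of Section 3 hold, and let $\mathcal P$ be a finite-dimensional space of $\mathbb R^k$-valued polynomials containing $\mathcal P_{8N-1}^k$. Then for almost every $c\in\mathcal P$ the following is true. For every $\tau\in[0,1]$ and every ball $B\subset\mathbb R^N$, the map $(t,z)\mapsto y(t;\tau,z)$ is of class $C^{1,\alpha}$ on $[0,1]\times B$, with $\alpha=1/(60N)$.*

The plan is as follows. Second differences of the flow are controlled by the integral of $|\Theta|$ along a trajectory. By Lemma 3.1, $\Theta$ is rarely large. By Lemma 3.2, it is so rarely large on $K$ separated pieces of an interval that this can be excluded for all trajectories at once. Applying this to nested intervals confines the large values to a short set of times.

We fix $K=4N$ and $M=(2K)^{10}$. For an integer $j\ge1$ we use the scales

$$\eta=M^{-j},\qquad\delta=\eta^{53N},\qquad\ell=(\delta\eta)^{1/2},\qquad r=\eta^{2K-1}.$$

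They satisfy $\delta\le\ell\le r\le\eta$. For a solution $(y,w)$ of (12), define

$$\mathcal A_j(t)=\max\big\{|\Theta_{\ell,p}(t,w(t),\dot w(t))|:\ p=\sigma_y(t,y(t))e,\ e\in\mathbb R^N,\ |e|\le\delta\big\}.$$

We always have $\mathcal A_j\le C\delta$.

**Lemma 4.2.** *For almost every $c\in\mathcal P$ and every $R>0$, there is a constant $C$ such that*

$$\int_0^1\mathcal A_j(t)\,dt\le C\delta\eta^{9/10} \tag{14}$$

*for all $j\ge1$ and all solutions of (12) with $\|y\|_\infty\le R$.*

*Proof.* It suffices to fix an integer $R$, to consider $\|c\|\le R$, and to prove (14) for all large $j$. Constants below do not depend on $j$.

Call the intervals $[\nu M^{-i},(\nu+1)M^{-i}]\subset[0,1]$, with $\nu$ an integer, the *cells* of generation $i$. Each has $M$ children in the next generation. Choose $j_0$ with $M^{-j_0}\le\theta_0$. Fix a $\delta\eta$-net of $\mathbb B_R(0)\subset\mathbb R^N$ with at most $C(\delta\eta)^{-N}$ points.

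A *configuration* consists of a point $z$ of this net, a cell $I=[t_0,t_0+\theta]$ of generation between $j_0$ and $j-1$, and $K$ pairwise disjoint children $I_1,\dots,I_K$ of $I$. Since the cells are closed, these children have mutual distances at least $\theta/M$. The number of configurations is at most

$$C\eta^{-1}(\delta\eta)^{-N}=C\eta^{-53N^2-N-1}. \tag{15}$$

*Step 1: one configuration.* Let $\mathcal X$ be the set of $c\in\mathcal P$ with $\|c\|\le R$ for which the solution with $y(t_0)=z$ satisfies

$$\operatorname{meas}\{t\in I_i:\mathcal A_j(t)>C_1\delta\eta\}\ge\eta^2,\qquad i=1,\dots,K.$$

The constant $C_1$ is chosen below. The set $\mathcal X$ is Borel, since $\mathcal A_j$ is continuous in $(t,c)$. We claim that

$$\operatorname{meas}(\mathcal X)\le C\eta^{70N^2-14N}. \tag{16}$$

Use the notation of Lemma 3.2. Since $\hat q\in\mathcal P$, translation invariance gives

$$\operatorname{meas}(\mathcal X)\operatorname{meas}(\mathcal Q)=\int_{\mathcal P}\operatorname{meas}\{q\in\mathcal Q:c+\hat q\in\mathcal X\}\,dc.$$

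On $[0,1]$ we have $|\hat q|\le Cr\theta^{-(2K-1)}\le C$, because $\theta\ge\eta$. Thus the integrand vanishes outside a fixed bounded set. It is enough to bound it by the right-hand side of (16) for each $c$ in that set.

Fix such a $c$. Let $\mathcal N$ be a $\delta\eta$-net of $\mathbb B_\delta(0)\subset\mathbb R^N$ with at most $C\eta^{-N}$ points. Divide $I$ into intervals $I'$ of length $r$. For $t\in I'$, with $t'$ the left endpoint of $I'$, put

$$S(t)=\big\{(w,v):|\Theta_{\ell,p}(t,w,v)|>\delta\eta\text{ for some }p\in\sigma_y(t',y_0(t'))\mathcal N\big\}.$$

For $q\in\mathcal Q$ we have $|\sigma_y(t,y_q(t))-\sigma_y(t',y_0(t'))|\le Cr\le C\eta$. Hence each $p$ in the definition of $\mathcal A_j(t)$ for $y_q$ is within $C\delta\eta$ of one used in $S(t)$. We can therefore fix $C_1$, depending only on the data of (12), so that along $y_q$

$$\mathcal A_j(t)>C_1\delta\eta\quad\Longrightarrow\quad(w_q(t),\dot w_q(t))\in S(t). \tag{17}$$

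Let $\beta(t)=\operatorname{meas}(S(t)\cap\mathcal D(t))/\operatorname{meas}(\mathcal D(t))$. As $w_0$ and $\dot w_0$ are Lipschitz, all the sets $\mathcal D(t)$ with $t\in I'$ lie in one product of balls, with radii comparable to $r$ and $r/\theta$. The second ball lies in a fixed bounded set, since $r\le\theta$. Lemma 3.1 and Chebyshev's inequality give

$$\int_{I'}\beta\,dt\le C\eta^{-N}(\delta\eta)^{-2}\frac{\delta^3}\ell=C\delta^{1/2}\eta^{-N-5/2}.$$

There are at most $1/r=\eta^{1-8N}$ intervals $I'$, so

$$\int_I\beta\,dt\le C\delta^{1/2}\eta^{-9N-3/2}.$$

Now use (17), Fubini's theorem and (13):

$$\begin{aligned}\eta^{2K}\operatorname{meas}\{q\in\mathcal Q:c+\hat q\in\mathcal X\}&\le\int_{I_1\times\dots\times I_K}\operatorname{meas}\{q\in\mathcal Q:(w_q,\dot w_q)(t_i)\in S(t_i)\ \forall i\}\,dt_1\cdots dt_K\\&\le C\Big(\int_I\beta\,dt\Big)^K.\end{aligned}$$

Since $(\delta^{1/2}\eta^{-9N-7/2})^{4N}=\eta^{70N^2-14N}$, this proves (16).

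*Step 2: all trajectories.* By (15) and (16), the union of the sets $\mathcal X$ for a given $j$ has measure at most

$$C\eta^{17N^2-15N-1}\le CM^{-j}.$$

By the Borel–Cantelli lemma, almost every $c$ avoids this union for all large $j$. Take such $c$ and $j$, and any solution with $\|y\|_\infty\le R$.

Replacing $y(t_0)$ by a nearest net point changes $\mathcal A_j$ by at most $C_2\delta\eta$, uniformly in $t$ and $t_0$. Put

$$E=\{t:\mathcal A_j(t)>(C_1+C_2)\delta\eta\},$$

and call a cell *heavy* if it meets $E$ in measure at least $\eta^2$. No cell of generation between $j_0$ and $j-1$ has $2K$ heavy children. Otherwise $K$ of them would be pairwise disjoint, and $c$ would belong to one of the sets $\mathcal X$.

The parent of a heavy cell is heavy. So generation $j$ contains at most $M^{j_0}(2K)^j=M^{j_0}\eta^{-1/10}$ heavy cells. Counting heavy and other cells separately, we get

$$\operatorname{meas}(E)\le M^{j_0}\eta^{9/10}+\eta^{-1}\eta^2.$$

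Since $\mathcal A_j\le C\delta$ on $E$ and $\mathcal A_j\le C\delta\eta$ elsewhere, (14) follows. □

*Proof of Theorem 4.1.* Fix $c$ as in Lemma 4.2, and let $z$ range over a ball. Let $y,y_+,y_-$ be the solutions with values $z,z+e_0,z-e_0$ at time $\tau$. Then $|y_\pm-y|\le C_3|e_0|$. For small $e_0\ne0$, take the largest $j$ with $\delta\ge C_3|e_0|$. Then $\delta\le C|e_0|$. Put

$$e=y_+-y,\qquad p(t)=\sigma_y(t,y(t))e(t),\qquad D=y_+-2y+y_-.$$

We have $|e|\le\delta$ and $|\dot e|\le C\delta$, so $p$ has Lipschitz constant at most $C\delta$. Since $y_--y=-e+D$,

$$w_\pm=w\pm p+O(|D|+\delta^2).$$

Taylor's formula for $G$ now gives

$$\dot D=\Phi(t)+O(|D|+\delta^2),\qquad\Phi(t):=G_u\big(t,y,\varphi(t,w)\big)\,\Delta_{p(t)}\varphi(t,w(t)). \tag{18}$$

Note that $|\Phi|\le C\delta$.

Let $t\le1-\ell$ and $0\le s\le\ell$. Then $w(t+s)=w(t)+s\dot w(t)+O(\ell^2)$ and $p(t+s)=p(t)+O(\delta\ell)$, while the factor $G_u$ changes by $O(\ell)$. Therefore

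$$\Big|\frac1\ell\int_0^\ell\Phi(t+s)\,ds\Big|\le C\big(\mathcal A_j(t)+\ell^2+\delta\ell\big)\le C\big(\mathcal A_j(t)+\delta\eta\big).$$

Discarding the times $t>1-\ell$ and replacing $\Phi$ by this moving average changes its integral over any interval by at most $C\delta\ell$. By (14),

$$\Big|\int_\tau^t\Phi(s)\,ds\Big|\le C\delta\eta^{9/10}=C\delta^{1+9/(530N)}\le C\delta^{1+\alpha}.$$

As $D(\tau)=0$, Gronwall's inequality applied to the integral form of (18) yields

$$|y(t;\tau,z+e_0)-2y(t;\tau,z)+y(t;\tau,z-e_0)|\le C|e_0|^{1+\alpha}.$$

A bounded continuous function on $\mathbb R^N$ whose second differences are uniformly $O(|e_0|^{1+\alpha})$, with $0<\alpha<1$, is of class $C^{1,\alpha}$, with a corresponding bound on its norm [16, Chapter V, §4]. We apply this after multiplying the flow by a smooth cutoff in $z$. The cutoff adds only $O(|e_0|^2)$ to the second differences, because the flow is Lipschitz. Thus $y_z$ exists and is locally $\alpha$-Hölder in $z$, uniformly in $t$.

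The bound $|\dot e|\le C|e_0|$ shows that $y_z$ is Lipschitz in $t$. Finally, $\dot y$ is Lipschitz in $(t,z)$ by (12). □

**Corollary 4.3.** *Let $F:[0,T]\times\mathbb R^N\to\mathbb R^N$ be bounded and Lipschitz, and let $d\ge8N$. For almost every $a\in\mathcal P_d^N$, the flow of $\dot x=F(t,x)+a(t)$ is locally of class $C^{1,\alpha}$ in the time and the initial state, with $\alpha=1/(60N)$.*

*Proof.* If $\dot c=a$, then $y=x-c$ solves $\dot y=F(t,y+c(t))$. Apply Theorem 4.1 with $\mathcal P=\mathcal P_{d+1}^N$, $\varphi=F$, $\sigma(t,y)=y$, and $G(t,y,u)=u$ on a ball containing the range of $F$. A set whose preimage under the linear surjection $c\mapsto\dot c$ is null is itself null. □

# 5 Twice differentiability of the local value function

We return to problem (1)–(2), with $\gamma$, $\varepsilon$ and $\Gamma$ as in Proposition 2.1.

**Theorem 5.1.** *Assume coercivity and isolatedness. Let $d\ge16n$ and $\alpha=1/(120n)$.*

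*(i) For almost every $\pi\in\mathcal P_d^{2n+m}$ with $\|\pi\|_\infty\le\varepsilon$, the gradient $V_\xi^\pi$ is of class $C^{1,\alpha}$ in $(\tau,\xi)$ on $\Gamma$, and the closed-loop flow (11) is of class $C^{1,\alpha}$ in $(t,\tau,\xi)$. In particular, $V^\pi$ is $C^{2,\alpha}$ in the state.*

*(ii) Under separability, the same holds for $\pi=(0,0,c)$ and almost every $c\in\mathcal P_d^m$ with $\|c\|_\infty\le\varepsilon$.*

*The Hölder constants depend on the perturbation.*

*Proof.* In both cases we write (6) in the form (12) with $N=2n$. The relevant solutions stay in a fixed compact set, so smooth cutoffs provide the global bounds required in Section 3.

For (i), let $\tilde a,\tilde b$ be primitives of $a,-b$, and put $y=(x-\tilde a,\lambda-\tilde b)$. Take $\sigma(t,y)=(y,0)\in\mathbb R^{2n+m}$, take $G$ equal to its third argument, and set

$$\varphi(t,x,\lambda,c)=\big(f(t,x,\upsilon),\,-H_x(t,x,\upsilon,\lambda)\big),\qquad\upsilon=\upsilon(t,x,\lambda,c).$$

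The polynomial in (12) is $(\tilde a,\tilde b,c)\in\mathcal P_{d+1}^{2n}\times\mathcal P_d^m$. As in Corollary 4.3, the exceptional perturbations $\pi$ form a null set.

For (ii), take $y=(x,\lambda)$ and $G=(f,-H_x)$, with $\sigma$ and $\varphi$ as in Proposition 2.1(iv).

The terminal map $z\mapsto(z,g_x(z))$ has a Lipschitz derivative on $\mathcal B$. In either case, Theorem 4.1 therefore shows that $(x,\lambda)(t,z)$ is $C^{1,\alpha}$ on $[0,T]\times\mathcal B$ for almost every perturbation. By Proposition 2.1(ii), $x_z$ is invertible and $|x_z^{-1}|\le\kappa$. Hence $Z$ is differentiable, with

$$Z_\xi=x_z^{-1},\qquad Z_\tau=-x_z^{-1}\dot x,$$

both evaluated at $(\tau,Z(\tau,\xi))$. Since $Z$ is Lipschitz, these derivatives are $\alpha$-Hölder. The claims follow from Proposition 2.1(iii) and (11). □

For these perturbations, the shooting equation $x(0,z)=x_0$ has an invertible, Hölder continuous Jacobian. The classical Newton method therefore converges locally with order $1+\alpha$, whatever the convex set $U$.

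The first example shows that a perturbation is needed, and that the perturbation does not smooth the feedback.

**Example 5.2.** Let $E$ be a centrally symmetric measurable subset of the unit circle such that both $E$ and its complement meet every arc in positive length. Let $U\subset\mathbb R^2$ be a convex body whose radius of curvature, as a function of the outer normal $\nu$, is $\varrho(\nu)=1+\mathbf 1_E(\nu)$. Parametrize the exterior of $U$ by $\nu$ and the distance $s>0$. These coordinates are locally bi-Lipschitz, and almost everywhere the derivative of the projection $P_U$ has trace $\varrho/(\varrho+s)$. Thus $P_U$ is not $C^1$ on any open subset of the exterior.

Take $f=u$, $h=|u|^2/2$ and $g=|x|^2/2$, and choose a reference solution with $-\bar x(T)\notin U$. Coercivity, isolatedness and separability hold. For a tilt $c$,

$$\lambda(t,z)=z,\qquad x(\tau,z)=z-\int_\tau^TP_U(-z-c(t))\,dt.$$

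Take $\mathcal B$ and $\varepsilon$ so small that the arguments of $P_U$ stay outside $U$. For $c=0$ and $\tau<T$, the bi-Lipschitz map $x(\tau,\cdot)$ is nowhere $C^1$. Its inverse is $V_\xi^0(\tau,\cdot)$, so $V^0(\tau,\cdot)$ is nowhere $C^2$ in the tube.

For almost every small $c\in\mathcal P_{32}^2$, Theorem 5.1 makes $V_\xi^\pi(t,\cdot)$ a $C^{1,\alpha}$ diffeomorphism. The feedback $P_U(-V_\xi^\pi(t,\xi)-c(t))$ is then still nowhere $C^1$, although its flow is $C^{1,\alpha}$.

The exponent in Theorem 5.1 has the right order in $n$, and so does the degree in part (ii).

**Proposition 5.3.** *For each $n$ there are linear-quadratic problems with $U=[0,\infty)$, satisfying coercivity, isolatedness and separability, with the following respective properties.*

*(i) For every $d$ and every sufficiently small $\pi\in\mathcal P_d^{2n+1}$, the function $V^\pi(0,\cdot)$ is not $C^{2,\beta}$ in the tube for any $\beta>1/(n+1)$.*

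*(ii) For every sufficiently small tilt of degree less than $n$, the function $V^\pi(0,\cdot)$ is not $C^2$ in the tube.*

*Proof.* Let $T=2$ and $s=t-1$, and put

$$F(t)=(1,s,\dots,s^{n-1})^\top,\qquad f=F(t)u,\qquad h=\tfrac12u^2-s^{n+1}u,\qquad g=\tfrac12|x|^2.$$

Choose $x_0$ so that $\bar u=(s^{n+1})_+$ leads to $\bar x(T)=0$. Then $\bar\lambda=0$, and the three conditions hold with $\rho=1$. The solutions of (6) satisfy $u=w_+$, where

$$w(t,z)=s^{n+1}-F(t)^\top\Big(z+\int_t^Tb\Big)-c(t),$$

and

$$x(0,z)=z-\int_0^T(Fw_++a)\,dt,\qquad V_\xi^\pi(0,x(0,z))=z+\int_0^Tb\,dt.$$

Up to a translation, the Lipschitz map $x(0,\cdot)$ is thus the inverse of $V_\xi^\pi(0,\cdot)$. If $V^\pi(0,\cdot)$ is $C^{2,\beta}$, then $x(0,\cdot)$ is $C^{1,\beta}$ on a fixed neighborhood of zero.

The derivative $\partial_t^nw$ does not depend on $z$, and for small $\pi$ it has a zero $t_*$ near $1$. The components of $F$ span the polynomials of degree less than $n$. We can therefore choose a small $z_*$ with $\partial_t^iw(t_*,z_*)=0$ for all $i<n$. Then $|w(t,z_*)|\le C|t-t_*|^{n+1}$.

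Take the second difference of the first component of $x(0,\cdot)$ at $z_*$, with a small step $\delta$ in the first coordinate. Its absolute value is

$$\int_0^T\big(\delta-|w(t,z_*)|\big)_+dt\ \ge\ C^{-1}\delta^{1+1/(n+1)}.$$

This proves (i).

For (ii), delete the term $s^{n+1}u$ and take $x_0=0$. If $c$ is small and has degree less than $n$, then $w(\cdot,z_*)\equiv0$ for some small $z_*$. The same second difference has absolute value $2\delta$, so $x(0,\cdot)$ is not differentiable at $z_*$. □

**Remark 5.4.** Continuous time is essential. In the Euler discretization of the last example with $n=1$, the integral of $w_+$ becomes a positive combination of the functions $(-z-c(t_i))_+$. No tilt removes their kinks.

We have not determined the best exponent between $1/(120n)$ and $1/(n+1)$. We also do not know whether tilts alone suffice without separability.

# 6 Regularity of the global value function

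Theorem 4.1 involves no second-order condition, so it also applies where extremals cross. For a tilt $c$, let

$$\mathcal V^c(\tau,\xi)=\inf_{u\in\mathcal U}J^{(0,0,c)}(\tau,\xi;u).$$

**Theorem 6.1.** *Assume separability. Let $U$ be compact and convex, let $h_2(t,\cdot)$ be strongly convex on $U$ uniformly in $t$, and let $|f(t,x,u)|\le C(1+|x|)$ for $u\in U$. Let $d\ge16n$ and $\alpha=1/(120n)$. Then for almost every $c\in\mathcal P_d^m$ and every $\tau\in[0,T)$ there is a closed null set $\Sigma\subset\mathbb R^n$ with the following property. Near each point outside $\Sigma$, the function $\mathcal V^c(\tau,\cdot)$ is the minimum of finitely many $C^{2,\alpha}$ functions with pairwise distinct gradients.*

*Moreover, on an open set of initial states of full measure, the optimal control is unique and $\mathcal V^c(\tau,\cdot)$ is locally $C^{2,\alpha}$.*

*Proof.* Optimal controls exist by weak compactness of $\mathcal U$ in $L^2$, since the dynamics are affine and the running cost is convex in $u$. The function

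$$\varphi(t,w)=\operatorname*{argmin}_{u\in U}\{h_2(t,u)+w^\top u\}$$

is bounded and Lipschitz. By the minimum principle, every optimal solution satisfies (6) for some $z\in\mathbb R^n$, with $a=b=0$ and $u=\varphi(t,\sigma+c)$.

By the growth condition and the linearity of the adjoint equation, these extremals exist on $[0,T]$. For bounded $z$ they stay in a compact set independent of $c$. Apply Theorem 4.1 as in the proof of Theorem 5.1(ii), with a sequence of cutoffs. For almost every $c$, the map $(t,z)\mapsto(x,\lambda)(t,z)$ is locally $C^{1,\alpha}$ on $[0,T]\times\mathbb R^n$.

Fix such a $c$ and any $\tau<T$. The map $x(\tau,\cdot)$ is proper, since $|z|\le C(1+|x(\tau,z)|)$. Its set $\Sigma$ of critical values is therefore closed, and it is null by the area formula. Near a point outside $\Sigma$, the preimages of $\xi$ form finitely many distinct $C^{1,\alpha}$ branches $z_i(\xi)$. If $W(z)$ denotes the cost of the extremal on $[\tau,T]$, then

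$$\mathcal V^c(\tau,\xi)=\min_iW(z_i(\xi)).$$

The proof of (10) used only stationarity and Lipschitz dependence on $z$. Hence $W\circ z_i$ has gradient $\lambda(\tau,z_i(\xi))$ and is $C^{2,\alpha}$. Two of these gradients cannot coincide, because $(x,\lambda)(\tau)$ determines the extremal and thus its endpoint.

The sets where two branches have equal cost are consequently hypersurfaces. The points outside $\Sigma$ at which exactly one branch attains the minimum form the required open set of full measure. □

The conclusion can fail for $c=0$, even with quadratic data. Let $e_1,e_2,\dots$ be dense in the unit circle, and let $U$ be the Minkowski sum $\sum_i2^{-i}[-e_i,e_i]$. Take $T=1$, $f=u$, $h=|u|^2/2$ and $g=-|x|^2/2$. By Jensen's inequality the optimal controls are constant, and

$$\mathcal V^0(0,\xi)=-\tfrac12|\xi|^2-\sum_i2^{-i}|e_i^\top\xi|.$$

This function is nondifferentiable on a dense union of lines. By Theorem 6.1, almost every tilt in $\mathcal P_{32}^2$, however small, confines the nondifferentiability points to a closed null set.
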